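# Bounding Errors on a Tree of Hypotheses One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multisite experiment can be searched for effects by testing a tree of hypotheses from the top down and leaving each branch at its first non-rejection. Bowers, Kim, and Chen (2026) showed that upper bounds on power let such a procedure use larger significance levels and still control the family-wise error rate (FWER). Their proof passes through a reduction to boundary nulls, a product formula along paths, a decomposition by depth and, on regular trees, a telescoping count. This note replaces those steps with one induction that has two short cases. The induction covers natural gating, the regular-tree schedule, and the budget-weighted schedule under the original hypotheses. It also gives a schedule for irregular trees that needs no weights.

## 1 How much $\alpha$ can a rejected node pass down?

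Suppose a tutoring program is randomized within nine schools, three in each of three districts. The analyst first tests for any effect at all. If that test rejects she tests the districts, and inside each rejected district she tests the schools. The hierarchical correction of Meinshausen (2008) has her use levels $\alpha$, $\alpha/3$, and $\alpha/9$.

Now suppose she has upper bounds on power. When its null is false, the overall test rejects with probability at most $2/3$, and a district test, once reached, rejects with probability at most $1/2$. Bowers, Kim, and Chen (2026), hereafter BKC, then allow the levels $\alpha$, $\alpha/2$, and $\alpha/3$. Even after discounting by the chance of being reached, the district levels add up to $\alpha$, and so do the school levels. Why is the FWER not $2\alpha$?

Look at a single district when the overall null is false. If the district's null is true, every error there requires rejecting the district itself, which has probability at most $\frac23\cdot\frac\alpha2=\frac\alpha3$. If its null is false, only its schools can produce an error, which has probability at most $3\cdot\frac23\cdot\frac12\cdot\frac\alpha3=\frac\alpha3$. A share of $\alpha/3$ covers the district either way. This note shows that the same two cases, applied at each node, prove all of BKC's schedules valid.

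The argument draws on earlier work. Rosenbaum (2008) controls error along an ordered list through its first true hypothesis. Meinshausen (2008) and Ehm, Kornmeier, and Heinrich (2010) divide a parent's level among its children. The closest proof is that of Wilson (2026), who bounds the error in each subtree by an induction from the leaves, separating true nodes from false ones. None of these results uses bounds on power, and none permits the levels in the example. The step added here is to let the induction also carry a bound on the probability of reaching each node. The schedules, and the idea of exploiting low power, belong to BKC.

Section 2 sets out the procedure and weak control. Section 3 states the strong-control theorem and the rule behind it. Sections 4 and 5 discuss scope. Appendices A and B give the complete proofs, which rely on no outside result.

## 2 Testing on a Tree of Blocks

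Fix a finite rooted tree. The root is node $1$, at depth $1$, and the greatest depth is $L$. Write $\mathrm{ch}(i)$ for the children of node $i$. Each node has a null hypothesis $H_i$ and a level $\alpha_i$ chosen before the data are seen. Fix any distribution for the data, and with it the set of true hypotheses. The FWER is the probability of rejecting at least one of them.

Let $R_i$ be the event that $H_i$ is rejected. Let $A_i$ be the event that node $i$ is *reached*, meaning that all its proper ancestors are rejected. The root is always reached.

**Condition 1 (Stopping rule).** Only a reached node can be rejected: $R_i\subseteq A_i$. Consequently $A_c=R_i$ for each $c\in\mathrm{ch}(i)$.

**Condition 2 (Valid tests).** If $H_i$ is true, then $\mathbb P(R_i)\le\alpha_i\,\mathbb P(A_i)$.

At the root, Condition 2 is ordinary validity. Below the root it says that the test keeps its level given that the node is reached, which is the conditional validity of BKC's Section B.1. Weak control needs only the first of these.

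**Theorem 1 (Weak control; BKC).** *Suppose every hypothesis is true, Condition 1 holds, and the root test has size at most $\alpha$. Then $\mathrm{FWER}\le\alpha$.*

The reason is that nothing is rejected unless the root is. Appendix A records this argument, which is already BKC's. The simplification concerns strong control, where some hypotheses may be false.

## 3 Strong control of the FWER

Before testing, the analyst assigns a number $\hat\theta_i\ge0$ to each node that has children.

**Condition 3 (Conservative power).** If $H_i$ is false and $i$ has children, then $\mathbb P(R_i)\le\hat\theta_i\,\mathbb P(A_i)$.

Define the *estimated path power* $g_i$ and the *error load* $G_\ell$ by

$$
g_1=1,\qquad g_c=\hat\theta_i\,g_i\quad\text{for }c\in\mathrm{ch}(i),\qquad G_\ell=\sum_{i\text{ at depth }\ell}g_i .
$$

Call the design *regular* if every node at a depth less than $L$ has $k$ children and $\hat\theta_i$ depends only on the depth of $i$. A ratio with denominator zero is read as $+\infty$.

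**Theorem 2 (Strong control; BKC).** *Assume Conditions 1–3. Test the root at level $\alpha$, and test the other nodes according to any one row of Table 1. Then $\mathrm{FWER}\le\alpha$, whichever hypotheses are true.*

| Regime | Requirement | Level at depth $\ell\ge2$ |
|---|---|---|
| (a) Natural gating | any tree with $\sum_{\ell\ge2}G_\ell\le1$ | $\alpha$ |
| (b) Regular | a regular design | $\min\{\alpha,\ \alpha/G_\ell\}$ |
| (c) Budget-weighted | any tree, and fixed $w_\ell\ge0$ with $\sum_{\ell\ge2}w_\ell\le1$ | $\min\{\alpha,\ w_\ell\,\alpha/G_\ell\}$ |

*Table 1. The three schedules. Row (a) is BKC's Proposition 2. Rows (b) and (c) are the two theorems for unpruned trees in their Section B.5.*

### 3.1 One rule for all three regimes

Give each node a *share* of $\alpha$, which is to cover all errors at or below that node. If the node is true, its share must pay for its own test. If it is false, its share must pay for its children's shares. It never has to pay for both.

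**Proposition 1 (Share rule).** *Assume Conditions 1–3. Suppose there are numbers $s_i\ge0$ such that, at every node,*

$$
\alpha_i\,g_i\le s_i\qquad\text{and}\qquad\sum_{c\in\mathrm{ch}(i)}s_c\le s_i. \tag{1}
$$

*Then $\mathrm{FWER}\le s_1$.*

Theorem 2 follows by naming the shares. In row (b), each parent splits its share equally among its children. In rows (a) and (c), each node below the root receives the total of $\alpha_jg_j$ over its subtree. Shares proportional to the number of leaves give one more schedule.

**Corollary 1 (Irregular trees without weights).** *Let the tree have $n$ leaves, of which $n_i$ lie at or below node $i$. Under Conditions 1–3, the levels*

$$
\alpha_i=\min\Big\{\alpha,\ \frac{\alpha\,n_i}{n\,g_i}\Big\}
$$

*give $\mathrm{FWER}\le\alpha$ on any tree.*

These are Meinshausen's levels divided by the estimated path power and capped at $\alpha$. In a regular design they coincide with row (b).

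### 3.2 An Example: Two Districts of Unequal Size

Take one district with four schools and another with two. Let the power bounds be $2/3$ at the root, $1/2$ at the large district, and $1/4$ at the small one, and suppose they hold under both schedules compared below. Then $G_2=4/3$ and $G_3=5/3$, so neither row (a) nor row (b) applies.

| Node | $g_i$ | Row (c), equal weights | Corollary 1 |
|---|---|---|---|
| Large district | $2/3$ | $3\alpha/8$ | $\alpha$ |
| Small district | $2/3$ | $3\alpha/8$ | $\alpha/2$ |
| School in the large district | $1/3$ | $3\alpha/10$ | $\alpha/2$ |
| School in the small district | $1/6$ | $3\alpha/10$ | $\alpha$ |

*Table 2. Significance levels for the irregular example.*

Corollary 1 raises every level below the root in this design. I do not claim that it does so in every design.

## 4 Limitations

**Conditional validity.** BKC's correction notice points out that all their load-weighted bounds use Condition 2. It cannot be weakened to marginal validity. Take a false root with three leaves, exactly two of them true. Let $0<\alpha\le1/6$, and let $U$ be uniform on $[0,1)$. Suppose the root rejects when $U\le1/3$, and give the true leaves the uniform $p$-values $U$ and $(U-\alpha)\bmod1$.

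With $\hat\theta_1=1/3$ we have $G_2=1$, so every row of Table 1 (with $w_2=1$) tests the leaves at $\alpha$. An error then occurs exactly when $U\le2\alpha$, and the FWER is $2\alpha$. This note does not settle whether the randomization tests used by BKC satisfy Condition 2.

**Power bounds.** Condition 3 concerns power given that a node is reached, at the levels actually used. A calculation of marginal power need not verify it.

**Pruning.** All levels here are fixed in advance. BKC also stated a theorem for levels recomputed after branches drop out, and withdrew it as false in August 2026. It is not part of Theorem 2.

## 5 Discussion

The three regimes are three ways of satisfying the two inequalities in (1). An analyst can check a proposed schedule in the same way, node by node, without considering where the effects might lie.

The rule also shows what budget weights cost. The shares for row (c) pay at once for a node's own test and for everything beneath it, although the larger of those two amounts would be enough. Row (b) and Corollary 1 use the same share for both purposes, which is why they need no weights.

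## Appendix A. Weak FWER Control

**Proof of Theorem 1.** By Condition 1, any rejection implies $R_1$. Since $H_1$ is true, $\mathrm{FWER}\le\mathbb P(R_1)\le\alpha$. ∎

## Appendix B. Strong FWER Control

**Intuition.** A true node stands guard over its whole subtree. A false node makes no error of its own, and it hands each child a bound on the chance of being reached.

### B.1 The induction

**Proof of Proposition 1.** Let $F_i$ be the event that a true hypothesis is rejected at or below node $i$. We prove, by induction from the leaves upward, that

$$
\mathbb P(A_i)\le g_i\quad\Longrightarrow\quad\mathbb P(F_i)\le s_i. \tag{2}
$$

At the root the premise reads $1\le1$, and the conclusion is the proposition. So suppose that $\mathbb P(A_i)\le g_i$ and that (2) holds at the children of $i$, if there are any.

**Case 1: $H_i$ is true.** Condition 1 gives $F_i\subseteq R_i$. By Condition 2 and (1),

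$$
\mathbb P(F_i)\le\mathbb P(R_i)\le\alpha_i\,\mathbb P(A_i)\le\alpha_i\,g_i\le s_i .
$$

**Case 2: $H_i$ is false.** Each child $c$ meets the premise of (2), because Conditions 1 and 3 give $\mathbb P(A_c)=\mathbb P(R_i)\le\hat\theta_i\,g_i=g_c$. Rejecting $H_i$ is not an error, so $F_i$ is the union of the events $F_c$, an empty union if $i$ is a leaf. By the inductive hypothesis and (1),

$$
\mathbb P(F_i)\le\sum_{c\in\mathrm{ch}(i)}\mathbb P(F_c)\le\sum_{c\in\mathrm{ch}(i)}s_c\le s_i .\qquad∎
$$

### B.2 The shares

**Proof of Theorem 2.** It suffices to satisfy (1) with $s_1=\alpha$.

**Row (b).** At depth $\ell$, take $s_i=\alpha/k^{\ell-1}$. The shares of a parent's $k$ children add up to its own. Since $g_i=G_\ell/k^{\ell-1}$ and $\alpha_iG_\ell\le\alpha$, we also have $\alpha_ig_i\le s_i$.

**Rows (a) and (c).** Take $s_1=\alpha$, and for $i\ne1$ let $s_i$ be the sum of $\alpha_jg_j$ over the nodes $j$ at or below $i$. Then $s_i=\alpha_ig_i+\sum_{c\in\mathrm{ch}(i)}s_c$, which gives (1) below the root. At the root, $\alpha_1g_1=\alpha$, and the children's shares total $\sum_{j\ne1}\alpha_jg_j$. Depth $\ell$ contributes $\alpha G_\ell$ to this total in row (a) and at most $\alpha w_\ell$ in row (c). In both rows the total is at most $\alpha$. ∎

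**Proof of Corollary 1.** Take $s_i=\alpha n_i/n$. The first inequality in (1) holds by the choice of $\alpha_i$. The second holds because a parent's leaves are partitioned among its children. ∎

**Remark 1 (Which hypotheses are used).** Case 1 does not use the inductive hypothesis, and Case 2 uses it only at the children of a false node. The induction can therefore be run on just the nodes that have no true proper ancestor, and Conditions 2 and 3 are needed only there. In particular, it is enough to assume conditional validity at what BKC call boundary nulls. No independence is used. Nor is BKC's assumption that each parent hypothesis is the intersection of its children's.

**Remark 2 (Relationship to prior work).** BKC define the set of boundary nulls and prove that it accounts for every error. They then expand each node's rejection probability along its path, regroup the resulting sum by depth, and close with a separate argument for each regime. For regular trees, that argument counts the false nodes and the boundary nulls at each depth and telescopes a recurrence between the counts. The proof above forms no boundary set, counts no true or false nodes, and never writes a sum that depends on the pattern of effects.

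Meinshausen (2008) and Ehm, Kornmeier, and Heinrich (2010; see Proposition 2.1 of their 2009 preprint) also begin by reducing to the topmost true nodes. They then bound the sum of the levels at those nodes, the former by disjointness of clusters and the latter by induction on subtrees. The second inequality in (1) is the local Bonferroni condition of Ehm et al., imposed here on shares rather than on levels. Either argument could be joined to BKC's path formula to avoid the telescoping count. That route would still treat the reduction, the path formula, and the bound on the sum as three separate steps, whereas (2) needs one.

Wilson (2026, Proposition 1) inducts directly on the probability of an error in a subtree, with the same division into true and false nodes as above. He assumes only marginal validity and allows testing to continue past a non-rejection. His children's levels never total more than the level available at their parent, so his result does not imply Theorem 2. The premise $\mathbb P(A_i)\le g_i$ in (2) is what lets that form of induction take account of power.

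## References

Bowers, J., Kim, D., and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068, version with the correction notice of August 2026.

Ehm, W., Kornmeier, J., and Heinrich, S. P. (2010). Multiple testing along a tree. *Electronic Journal of Statistics* 4, 461–471. Earlier preprint: Multiple testing via successive subdivision, arXiv:0902.2296 (2009).

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95, 265–278.

Rosenbaum, P. R. (2008). Testing hypotheses in order. *Biometrika* 95, 248–252.

Wilson, B. (2026). Interpretable and validatable uplift modeling. arXiv:2610.37966.
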